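```latex
\documentclass[onecolumn]{IEEEtran}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}

\title{The Capacity of Information Hiding against\\ Two Attack Channels Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A watermark has to be embedded before anyone knows how the marked data will be processed, so the rate at which information can be hidden against a set of possible attacks is a basic quantity in data protection. For one memoryless attack channel, and for the convex classes of Moulin and O'Sullivan, this capacity has a single-letter formula. Liu and Li recently gave one-shot achievability results for arbitrary classes. We show that the capacity for general classes has no computable characterization. With a uniform memoryless host and only \emph{two} memoryless attack channels with rational transition probabilities, approximating the capacity is as hard as the halting problem, even to within any fixed number of bits. The alphabets are finite, and their sizes are part of the input. The instances are two-receiver compound Gelfand--Pinsker channels, so the result also applies to that long-standing capacity problem. It follows that no computable function bounds the blocklength needed to come within one bit of capacity. We also give an explicit channel on which the inner bound of Nair, El Gamal and Chia is strictly below capacity, whatever the sizes of its auxiliary alphabets. The reduction starts from the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick. Its main step extracts a system of pointers between letters from an arbitrary code of nearly optimal rate.
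\end{abstract}

\section{Introduction}
\label{sec:intro}

Watermarks and fingerprints are embedded in data that will later be compressed, edited or deliberately degraded. The party who embeds them may know which operations are possible, but not which one will be applied. A single code therefore has to work against every member of a class of attacks.

In the information hiding problem of Moulin and O'Sullivan~\cite{mos}, an encoder turns a host signal $S$ into a stegotext $X$ that is close to $S$ and carries a message. An attacker passes $X$ through a channel chosen from a class $\mathcal A$, and a decoder recovers the message from the output $Y$. When $\mathcal A$ consists of the memoryless channels that obey a distortion constraint, and there is no side information, the capacity is
\begin{equation}
\sup_{P_{U,X|S}}\ \min_{A\in\mathcal A}\ \big(I(U;Y)-I(U;S)\big),
\label{eq:maxmin}
\end{equation}
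where $P_{U,X|S}$ obeys the distortion constraint of the encoder.

Liu and Li~\cite{liuli} posed the problem for an arbitrary class $\mathcal A$, with a decoder that is not told the attack. They proved a one-shot achievability bound and recovered \eqref{eq:maxmin} from it, by an argument that mixes two attacks and so uses the convexity of the class. This leaves the question of which quantity such bounds should approach for a general class. The question is open already for two attacks. That case contains the compound Gelfand--Pinsker channel, for which inner and outer bounds have been studied for about twenty years~\cite{mdt,kelw,ps,nec}.

In this paper, we show that this quantity cannot be computed. Our contributions are as follows.

\begin{itemize}
\item We prove that no algorithm approximates, to within any fixed number of bits, the capacity of finite-alphabet information hiding with two memoryless attack channels (Theorem~\ref{thm:main}). One of the two channels is deterministic. The number two is the least possible, since for one channel the Gelfand--Pinsker formula~\cite{gp} applies.

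\item We deduce that the blocklength needed to come within one bit of capacity is not bounded by any computable function of the instance and the error probability (Corollary~\ref{cor:block}).

\item We give an explicit channel on which the inner bound of Nair, El Gamal and Chia~\cite{nec} is not tight, even with unbounded auxiliary alphabets (Proposition~\ref{prop:nec}).

\item We develop a converse technique that applies to arbitrary nonlinear codes at every blocklength. It turns two rate constraints into a finite combinatorial structure on the letters of the code (Proposition~\ref{prop:conv}).
\end{itemize}

The alphabets in Theorem~\ref{thm:main} grow with the instance, and we make no claim about fixed alphabets. The distortion constraint requires the stegotext to contain an exact copy of the host, although a small positive distortion level can also be used (Section~\ref{sec:disc}).

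Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:tests} states the undecidability theorem that we use and converts it to a form suited to coding. Section~\ref{sec:hiding} formulates the problem and proves the main result. Section~\ref{sec:cons} gives consequences, and Section~\ref{sec:future} lists open questions.

\section{Related Literature}
\label{sec:lit}

\subsection{Information Hiding}

The game between hider and attacker was analyzed in~\cite{mos} for finite alphabets, and by Cohen and Lapidoth~\cite{cl} for Gaussian hosts. Somekh-Baruch and Merhav~\cite{sbm} treated public watermarking against attacks with memory, using a shared key. In these works the attacks are restricted by a distortion constraint, so a mixture of two permitted attacks is again permitted. The formulation of~\cite{liuli} removes this restriction, and it is the one that we use.

\subsection{Compound Channels with State}

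Without a host, the capacity of a class of channels is given by the theorem of Blackwell, Breiman and Thomasian~\cite{bbt}. With a state known noncausally to the encoder and a single channel, it is given by the theorem of Gelfand and Pinsker~\cite{gp}. Bounds for the combination of the two were obtained by Mitran, Devroye and Tarokh~\cite{mdt}, by Khisti, Erez, Lapidoth and Wornell~\cite{kelw}, and by Piantanida and Shamai~\cite{ps}. Nair, El Gamal and Chia~\cite{nec} improved on \eqref{eq:maxmin} for two receivers by combining superposition coding with Marton coding.

\subsection{Computability in Information Theory}

Li~\cite{li} proved that network coding is undecidable. Capacities are known to be uncomputable for channels with memory~\cite{epg} and for compound channels with infinitely many members~\cite{bsp}. Recent preprints prove uncomputability for quantum capacity~\cite{quantum} and for Gaussian networks with an unbounded number of nodes~\cite{gaussnet}. Our model is classical and memoryless, with one encoder, one message and two possible channels.

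We use the theorem of Bowen, Chapman, Lubotzky and Vidick~\cite{bclv,bcv}, which builds on $\mathsf{MIP}^*=\mathsf{RE}$~\cite{mip}. We also adapt three known ideas. The first is the acyclic bound of index coding~\cite{bbjk}, together with the rate $d/(d+1)$ of codes of locality $d$~\cite{ghsy}. The second is the dictatorship theorem of Friedgut, Kalai and Naor~\cite{fkn}, used as in Kalai's proof of Arrow's theorem~\cite{kalai}. The third is the improvement of a random ordering by local moves~\cite{mak}. We prove the versions of these three that we need.

\subsection*{Notations}

Logarithms have base $2$, and $H_{\mathrm b}$ is the binary entropy function. We write $[n]=\{1,\ldots,n\}$ and call its elements \emph{letters}. For $A\subseteq[n]$, we write $S_A=(S_i)_{i\in A}$. The indicator of an event is $\one\{\cdot\}$. Sums and inner products of bit strings are taken over $\mathbb F_2$.

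\section{Subgroup Tests and Cell Systems}
\label{sec:tests}

Let $\Sigma$ be a finite set, and let $\Sigma^{\pm}$ consist of its elements and their formal inverses. Permutations $(\sigma_s)_{s\in\Sigma}$ of $[n]$ define a permutation $i\mapsto i\sigma_w$ for each word $w$ over $\Sigma^\pm$, read from left to right. Given a finite set $\mathcal K$ of words and a family $\mathcal F$ of subsets of $\mathcal K$, we say that $i$ \emph{passes} if $\{w\in\mathcal K: i\sigma_w=i\}\in\mathcal F$.

\begin{theorem}[Undecidability of subgroup tests~\cite{bclv,bcv}]
\label{thm:bclv}
There is an algorithm that maps a Turing machine to $\Sigma,\mathcal K,\mathcal F$ as above and a rational $\theta_0\in(0,1)$, with the following properties.
\begin{enumerate}
\item If the machine halts, then for some $n\ge1$ there are permutations of $[n]$ for which every point passes.
\item If it does not halt, then for every $n$ and all permutations of $[n]$, at least $\theta_0n$ points do not pass.
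\end{enumerate}
\end{theorem}

In~\cite{bclv}, a test draws one of finitely many challenges at random. A halting machine gives a test with a perfect finitely described strategy, and a non-halting machine gives a test whose sofic value is below $1$ by a computable amount. The form above follows by taking the conjunction of the challenges.

\subsection{Cell Systems}

Our channels will be able to check that letters form small groups which overlap in a prescribed way. We first express Theorem~\ref{thm:bclv} in these terms.

\begin{definition}
A \emph{cell system} has a set $[N]$ of \emph{ports}, a nonempty set $\Lambda=\{1,\ldots,|\Lambda|\}$ of \emph{labels} with \emph{degrees} $d_\lambda\ge1$, and a finite set $\mathcal C$ of \emph{colors}. Each color $c$ \emph{carries} a set of labels $\Lambda_c\subseteq\Lambda$, and lists ports $g(c,\lambda,1),\ldots,g(c,\lambda,d_\lambda)$ for each $\lambda\in\Lambda_c$. These ports are \emph{active} for $c$. We require every active port to be the port of some label of degree one in $\Lambda_c$.

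A \emph{configuration} on $[n]$ gives each letter $i$ a color $c_i$ and pointers $\pi(i,a)\in[n]$, $a\in[N]$. For $\lambda\in\Lambda_{c_i}$, the \emph{cell} of $i$ with label $\lambda$ is
\[
Q_\lambda(i):=\{i\}\cup\{\pi(i,g(c_i,\lambda,k)):k\in[d_\lambda]\}.
\]
The letter $i$ is \emph{consistent} if, for every $\lambda\in\Lambda_{c_i}$, we have $|Q_\lambda(i)|=d_\lambda+1$, and every $j\in Q_\lambda(i)$ carries $\lambda$ and has $Q_\lambda(j)=Q_\lambda(i)$.

The system is \emph{satisfiable} if it has a configuration on some $[n]$, $n\geq 1$, in which all letters are consistent. It is \emph{$\theta$-unsatisfiable} if every configuration on every $[n]$ has at least $\theta n$ inconsistent letters.
\end{definition}

\begin{proposition}
\label{prop:cells}
From a Turing machine one can compute a cell system and a rational $\theta\in(0,1)$, such that the system is satisfiable if the machine halts and $\theta$-unsatisfiable otherwise.
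\end{proposition}

\begin{proof}
Take $\Sigma,\mathcal K,\mathcal F,\theta_0$ from Theorem~\ref{thm:bclv}. Without changing which points pass, we may assume that $\mathcal K$ is the set of all words of length at most $q$, reduced or not, where $q\ge2$. We may also assume that every member of $\mathcal F$ contains the words $ss^{-1}$, $s\in\Sigma^\pm$. Denote the empty word by $\varnothing$. Let $N=(2|\Sigma|+3)^{4q}$, and call the elements of $[N]$ \emph{names}.

A \emph{chart} is a pair $(P,\phi)$ with $P\subseteq[N]$, $|P|\ge3$ and $\phi:\mathcal K\to P$, such that $\{w:\phi(w)=\phi(\varnothing)\}\in\mathcal F$. Its \emph{support} is $P$. The labels are the charts and the two-element and three-element subsets of $[N]$, each subset being its own support. The degree of a label is the size of its support minus one.

A color consists of its own name $\nu$, names $(\nu_s)_{s\in\Sigma^\pm}$, and a set of charts whose supports contain $\nu$, subject to two conditions:
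\begin{enumerate}
\item[(i)] one of these charts has $\phi(\varnothing)=\nu$;
\item[(ii)] in each of these charts, $\phi(w)=\nu$ and $ws\in\mathcal K$ imply $\phi(ws)=\nu_s$.
\end{enumerate}
The color carries these charts, and all two-element and three-element subsets of their supports that contain $\nu$. The ports of a label are the elements of its support other than $\nu$. This is a cell system.

Suppose that the machine halts. Take three disjoint copies of an action in which every point passes. Form a graph by joining each point to its images under $\Sigma^\pm$ and to its two copies. By greedy coloring, give each point $i$ a name $\nu(i)\in[N]$, so that distinct points at distance at most $4q$ have distinct names. Let $P_x$ consist of the points $x\sigma_w$, $w\in\mathcal K$, and the two copies of $x$. Then $(\nu(P_x),\,w\mapsto\nu(x\sigma_w))$ is a chart. Give $i$ the color with name $\nu(i)$, with $\nu_s=\nu(i\sigma_s)$, and with the charts of all $x$ such that $i\in P_x$. For an active port $a$, let $\pi(i,a)$ be the unique point named $a$ within distance $2q$ of $i$. Every label carried by $i$ comes from a set $Q\subseteq P_x$ containing $i$. All points of $Q$ carry this label and have the cell $Q$, so every letter is consistent.

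Now suppose that the machine does not halt, and take a configuration on $[n]$ with $\eta n$ inconsistent letters. Write $\nu(i)$ and $\nu_s(i)$ for the names in the color of $i$. The port $\nu(i)$ is not active, so we may set $\pi(i,\nu(i))=i$. Let $\mathcal N(i)$ be the union of the cells of $i$. It contains $i$ and has at most $N$ elements. Call $i$ \emph{good} if all letters of $\mathcal N(\mathcal N(i))$ are consistent. If $i$ is consistent and $j\in\mathcal N(i)$, then $i\in\mathcal N(j)$. By reversing a shortest chain to an inconsistent letter $j$, we see that each letter that is not good lies in $\mathcal N(\mathcal N(j))$ for some inconsistent $j$. Hence at most $N^2\eta n$ letters are not good.

We claim that if all letters of $\mathcal N(i)$ are consistent, then $\pi(i,a)$ has the name $a$ for every active port $a$. Put $\nu=\nu(i)$, and choose $a'$ such that $i$ carries the three-element label $\{\nu,a,a'\}$. The letters $i$, $j=\pi(i,a)$ and $k=\pi(i,a')$ are distinct. Since $j$ carries $\{\nu,a\}$, its name is $\nu$ or $a$. Suppose that it is $\nu$. The label $\{\nu,a\}$ gives $\pi(j,a)=i$, and then the label $\{\nu,a,a'\}$ gives $\pi(j,a')=k$. Both $i$ and $j$ carry $\{\nu,a'\}$ and are consistent. So the cell of $k$ with this label equals both $\{i,k\}$ and $\{j,k\}$, which is impossible. This proves the claim.

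Define maps $\tau_s$ of $[n]$ by $j\tau_s=\pi(j,\nu_s(j))$ for $s\in\Sigma^\pm$. Let $i$ be good, let $(P,\phi)$ be a chart of $i$ as in (i), and let $Q$ be its cell. The claim applies to every $j\in Q$. Thus $Q$ contains exactly one letter of each name $a\in P$, and this letter is $\pi(j,a)$ for every $j\in Q$. By (ii) and induction on the length of $w$, we get $i\tau_w=\pi(i,\phi(w))$ for $w\in\mathcal K$. Hence $\{w\in\mathcal K:i\tau_w=i\}\in\mathcal F$, and in particular $i\tau_s\tau_{s^{-1}}=i$.

For $s\in\Sigma$, the map $\tau_s$ is therefore injective on the good letters. Extend its restriction to these letters to a permutation $\sigma_s$. Then $\sigma_s$ differs from $\tau_s$ in at most $N^2\eta n$ points, and the same holds for $\sigma_s^{-1}$ and $\tau_{s^{-1}}$. So for each $w\in\mathcal K$, the maps $\sigma_w$ and $\tau_w$ differ in at most $qN^2\eta n$ points. At most $(1+q|\mathcal K|)N^2\eta n$ points fail to pass, and we can take $\theta=\theta_0/((1+q|\mathcal K|)N^2)$.
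\end{proof}

\subsection{Two Combinatorial Lemmas}

Give the label $\lambda$ the weight $m_\lambda:=2^\lambda$, and let $m:=\sum_\lambda m_\lambda$. For a configuration and a \emph{level function} $\ell:[n]\to\{1,2,\ldots\}$, define
\begin{align*}
\Psi_0&:=\sum_{i}\sum_{\lambda\in\Lambda_{c_i}}\frac{m_\lambda}{d_\lambda+1},\\
\Psi(\ell)&:=\sum_{i}\sum_{\lambda\in\Lambda_{c_i}}m_\lambda\,\one\{\ell_j<\ell_i\text{ for all }j\in Q_\lambda(i)\setminus\{i\}\}.
\end{align*}
If all letters are consistent, then $\Psi(\ell)\le\Psi_0$ for every $\ell$. The first lemma is a robust converse.

\begin{lemma}
\label{lem:order}
From a cell system and a rational $\theta\in(0,1)$ one can compute an integer $L_0$ and a rational $\gamma>0$ with the following property. For every configuration on $[n]$ with at least $\theta n$ inconsistent letters, there is $\ell:[n]\to[L_0]$ with $\Psi(\ell)\ge\Psi_0+\gamma n$.
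\end{lemma}

\begin{proof}
Let $d=\max_\lambda d_\lambda$, and put
\[
k=\Big\lceil\frac{4|\Lambda|(d+1)^2}{\theta}\Big\rceil,\quad
\gamma=\frac{\theta}{16(k+2)!},\quad
u=\max\{(k+1)^2,\lceil m/\gamma\rceil\},\quad L_0=2u+1.
\]
Draw the levels independently and uniformly from $\{2,4,\ldots,2u\}$. A given member of a set of size $s$ is strictly the highest with probability at least $1/s-1/u$. Call a letter \emph{short} if one of its cells has fewer than $d_\lambda+1$ elements. Then
\begin{equation}
\E[\Psi(\ell)]\ge\Psi_0-\gamma n+\frac{\#\{\text{short letters}\}}{(d+1)^2}.
\label{eq:randorder}
\end{equation}
If at least $\theta n/2$ letters are short, we are done.

Otherwise, let $\mu(Q,i)$ be the sum of $m_\lambda$ over the labels $\lambda\in\Lambda_{c_i}$ with $Q_\lambda(i)=Q$. Call $i$ \emph{unbalanced} if $\mu(Q,i)\ne\mu(Q,j)$ for some $j$ and some $Q\supseteq\{i,j\}$. The weights are distinct powers of two, so $\mu(Q,i)$ determines the set of labels in the sum. Hence every inconsistent letter that is not short is unbalanced, and there are at least $\theta n/2$ unbalanced letters.

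Join two letters if they lie in a common cell. The degrees in this graph sum to at most $n|\Lambda|(d+1)^2$, so at most $\theta n/4$ letters have degree above $k$. Thus there is an independent set $I$ of at least $\theta n/(4(k+1))$ unbalanced letters, each of degree at most $k$. For each $i\in I$, replace $\ell_i$ by the value in $[L_0]$ that maximizes the sum of the terms of $\Psi$ whose cells contain $i$. No cell contains two letters of $I$, so the gains add, and each gain is nonnegative.

Fix $i\in I$. Choose $j$, and then an inclusion-minimal $Q\supseteq\{i,j\}$, with $\mu(Q,i)\ne\mu(Q,j)$. Consider two strict orders on $i$ and its neighbors. In both, the letters of $Q\setminus\{i,j\}$ are the lowest, then come $i$ and $j$, and then the others. They differ only in the order of $i$ and $j$. The corresponding sums differ by
\[
\sum_{\{i,j\}\subseteq Q'\subseteq Q}\big(\mu(Q',i)-\mu(Q',j)\big)=\mu(Q,i)-\mu(Q,j),
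\]
which is a nonzero integer. With probability at least $1/(2(k+1)!)$, the random levels of $i$ and its neighbors are distinct and follow the worse of the two orders. One of the levels $\ell_j\pm1$ then gives a gain of at least $1$. The total expected gain is therefore at least $2\gamma n$. Adding it to \eqref{eq:randorder} proves the lemma.
\end{proof}

For $x\in[L]^n$ and $y\in[L]$, call $\Delta_y(x):=\{j:x_j=y\}$ a \emph{block} of $x$. The second lemma concerns a rule that examines each block separately. If the rule usually selects exactly one block, then it usually selects the block of one fixed letter.

\begin{lemma}
\label{lem:dict}
Let $L$ be a multiple of $3$, let $n\geq1$, and let $\chi$ be a $\{0,1\}$-valued function of the subsets of $[n]$. For $x$ uniform on $[L]^n$, put $D(x)=\{y:\chi(\Delta_y(x))=1\}$. Then there is $j\in[n]$ with
\[
\PP\big(D(x)\ne\{x_j\}\big)\le K_0\,\PP\big(|D(x)|\ne1\big),\qquad K_0:=10^4.
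\]
\end{lemma}

\begin{proof}
Let $\eta=\PP(|D(x)|\ne1)$. We may assume $\eta\le10^{-4}$. Split $[L]$ into three equal parts $P_1,P_2,P_3$. Put $\xi_t=\one\{D(x)\cap P_t\ne\emptyset\}$ and $V_t=\{j:x_j\in P_t\}$. Given $(V_1,V_2,V_3)$, the $\xi_t$ are independent, with means $f(V_t)$ for a common function $f$. Also $\E[(\xi_1+\xi_2+\xi_3-1)^2]\le4\eta$ and $|\E[\xi_1]-1/3|\le\eta$.

Let $W_k$ be the squared norm of the degree-$k$ part of $f$ in the $1/3$-biased Fourier expansion. The indicators of $j\in V_1$ and $j\in V_2$ have correlation coefficient $-1/2$. Therefore
\[
4\eta\ge\Var(\xi_1+\xi_2+\xi_3)=3\,\E[\Var(\xi_1|V_1)]+3\sum_{k\ge1}\big(1+2(-1/2)^k\big)W_k.
\]
The coefficient of $W_k$ in the sum is zero for $k=1$ and at least $3/4$ for $k\ge2$. So $\xi:=\xi_1$ has an orthogonal decomposition
\[
\xi=\E[\xi]+\sum_jf_j+\rho,\qquad \E[\rho^2]\le2\eta,
\]
where $f_j$ is a multiple of $\one\{x_j\in P_1\}-1/3$. Put $v_j=\E[f_j^2]$ and $v=\sum_jv_j$. Then $v\ge\Var(\xi)-2\eta\ge1/5$.

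Fix $A\subseteq[n]$. Let $s_0,s_1,s_2$ be copies of $x_A$ and $t_0,t_1,t_2$ copies of $x_{A^c}$, all independent. The second difference $\xi(s,t)-\xi(s',t)-\xi(s,t')+\xi(s',t')$ on a rectangle $\{s,s'\}\times\{t,t'\}$ is an integer, and equals the second difference of $\rho$. Hence it is nonzero with probability at most $16\E[\rho^2]\le32\eta$. The events
\[
\xi(s_1,t_0)\ne\xi(s_2,t_0)\qquad\text{and}\qquad\xi(s_0,t_1)\ne\xi(s_0,t_2)
\]
are independent. By Bessel's inequality, their probabilities are at least $2\sum_{j\in A}v_j$ and $2\sum_{j\notin A}v_j$. Suppose that both occur, and that the second differences vanish on $\{s_1,s_2\}\times\{t_0,t_1\}$ and on $\{s_0,s_1\}\times\{t_1,t_2\}$. Then $\xi(s_1,t_1)$ differs from both $\xi(s_2,t_1)$ and $\xi(s_1,t_2)$, so the second difference on $\{s_1,s_2\}\times\{t_1,t_2\}$ is nonzero. Thus
\[
4\Big(\sum_{j\in A}v_j\Big)\Big(\sum_{j\notin A}v_j\Big)\le96\eta.
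\]
Averaging over $A$ gives $v^2-\sum_jv_j^2\le96\eta$. If $v_j$ is the largest term, then $v-v_j\le480\eta$.

So $\xi$ is within $482\eta$ in mean square of a function of $\one\{x_j\in P_1\}$. After rounding, $\xi$ equals a $\{0,1\}$-valued function of this indicator except with probability $2000\eta$. The four such functions have means $0$, $1/3$, $2/3$ and $1$, so the function is the indicator itself. By symmetry under permutations of $[L]$,
\[
\PP\big(\one\{D(x)\cap P\ne\emptyset\}\ne\one\{x_j\in P\}\big)\le2000\eta
\]
for every $P\subseteq[L]$ of size $L/3$. A random such $P$ separates two given elements with probability at least $4/9$. Hence $\PP(D(x)\ne\{x_j\})\le\eta+4500\eta$.
\end{proof}

\section{Information Hiding against Two Attacks}
\label{sec:hiding}

\subsection{Problem Formulation}

We use the setting of~\cite{liuli} with a memoryless host, memoryless attacks and no side information. An \emph{instance} consists of finite alphabets $\mathcal S,\mathcal X,\mathcal Y$, a distribution $P_S$, a distortion measure $d_1$ on $\mathcal S\times\mathcal X$, a level $\mathsf D_1$, and a finite class $\mathcal A$ of channels from $\mathcal X$ to $\mathcal Y$. All numbers in an instance are rational.

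\begin{itemize}
\item \textbf{Encoder}: It observes a uniform message $M\in[\mathsf M]$ and an independent host $S^n\sim P_S^n$, and outputs $X^n=f(S^n,M)$.
\item \textbf{Attacker}: Knowing the code, it chooses $A\in\mathcal A$ and passes $X^n$ through $A^n$ to produce $Y^n$.
\item \textbf{Decoder}: It computes an estimate $\hat M$ from $Y^n$. The failure probability is
\[
P_e:=\max_{A\in\mathcal A}\PP\Big(\sum_id_1(S_i,X_i)>n\mathsf D_1\ \text{ or }\ \hat M\ne M\Big).
\]
\end{itemize}
The capacity $C$ is the supremum of the rates $\liminf n^{-1}\log\mathsf M$ over sequences of codes with $P_e\to0$.

An instance is of \emph{Gelfand--Pinsker type} if $\mathcal X=\mathcal S\times\mathcal W$, $d_1(s,(s',w))=\one\{s\ne s'\}$ and $\mathsf D_1=0$. The encoder then keeps the host and chooses $W^n\in\mathcal W^n$ freely. Such an instance is a compound channel with input $W$ and with a state $S$ known noncausally to the encoder. For $\mathcal A=\{A_1,A_2\}$, denote the two outputs by $Y_1^n$ and $Y_2^n$.

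\begin{lemma}
\label{lem:multi}
For an instance of Gelfand--Pinsker type with two attacks, $C=\sup_nC_n$, where
\[
C_n:=\frac1n\sup\ \min\{I(U;Y_1^n),\,I(U;Y_2^n)\}.
\]
The supremum is over finite-valued $U$ independent of $S^n$ and maps $W^n=f(U,S^n)$. Moreover, $C_{kn}\ge C_n$ for every $k\ge1$.
\end{lemma}

\begin{proof}
In any code, replacing the first components of $X^n$ by $S^n$ does not increase $P_e$. Fano's inequality with $U=M$ then gives $C\le\sup_nC_n$. The compound channel theorem~\cite{bbt}, applied to the two channels from $U$ to $Y_1^n$ and $Y_2^n$, gives $C\ge C_n$. Independent repetition gives $C_{kn}\ge C_n$.
\end{proof}

\subsection{Main Result}
\label{sec:construction}

\begin{theorem}
\label{thm:main}
There is an algorithm that, given a Turing machine and an integer $\mathsf G\ge1$, outputs a rational number $R$ and an instance such that
\[
C\ge R+\mathsf G\ \text{ if the machine halts},\qquad C\le R\ \text{ otherwise}.
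\]
The instance is of Gelfand--Pinsker type, its host is uniform, and it has two attack channels, one of which is deterministic.
\end{theorem}

The idea is as follows. The second attack adds the host to values chosen by the encoder. The first attack occasionally checks whether these values can be predicted from the host at \emph{other} letters, so the encoder cannot simply cancel the host. It can instead form a group of $d+1$ letters that all suffer the same interference, and lose only a fraction $1/(d+1)$ of the rate. Larger groups help against the second attack and hurt against the first. At the balance point, the groups have to fit together as the cells of a given cell system.

We now define the channels. Fix a cell system with at least one color, an integer $L\ge3$, and a positive integer $b$ divisible by every $d_\lambda+1$. Put
\[
\delta:=\frac1L,\qquad\epsilon:=\frac1{L^2},\qquad
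r:=\sum_\lambda\frac{m_\lambda d_\lambda}{d_\lambda+1},\qquad
\alpha_\lambda:=\frac{m_\lambda}{(d_\lambda+1)^2},\qquad
\alpha:=\sum_\lamb_{}da d_\lambda\alpha_\lambda\le\frac m4 .
\]
Choose a rational $\beta$ with $\delta\le H_{\mathrm b}(\beta)\le\delta+\epsilon$.

The host letter is uniform on $\mathcal S=\mathbb F_2^{mb}$. Every $v\in\mathcal S$ is split into components $v[\lambda]$ of $m_\lambda b$ bits, one for each label. An input letter $W$ consists of
\begin{itemize}
\item a color $c$, and a \emph{port value} $B_a\in\mathcal S$ for each $a\in[N]$;
\item a string $F$ of $rb-1$ bits, and a single bit $\zeta$;
\item for each label, a string $F[\lambda]$ of $m_\lambda b\,d_\lambda/(d_\lambda+1)$ bits, separate from $F$.
\end{itemize}

\textbf{The first attack} always outputs $F$. With probability $1-\epsilon$ it also outputs $S$, passed through an erasure channel with erasure probability $\delta$. With probability $\epsilon$ it performs a \emph{test} instead. It draws a pair $(\lambda,k)$, $k\in[d_\lambda]$, with probability $\alpha_\lambda/\alpha$, and a uniform $h\in\mathcal S$. It then outputs $(\lambda,k,h)$ and the bit
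\[
T=\begin{cases}\zeta+\langle h,B_{g(c,\lambda,k)}\rangle,&\lambda\in\Lambda_c,\\
\zeta+\text{an independent }\mathrm{Bern}(\beta)\text{ bit},&\lambda\notin\Lambda_c.\end{cases}
\]

\textbf{The second attack} outputs $Y_2\in\mathcal S$, where
\[
Y_2[\lambda]=\begin{cases}S[\lambda]+\sum_{k=1}^{d_\lambda}B_{g(c,\lambda,k)}[\lambda],&\lambda\in\Lambda_c,\\
F[\lambda]\text{ padded with zeros},&\lambda\notin\Lambda_c.\end{cases}
\]
We take $\mathcal Y$ to be the disjoint union of the two output alphabets. The second cases of the two definitions make all colors equally valuable to the encoder.

For the first attack, let $\Theta_i$ record whether letter $i$ is shown, erased or tested, together with $(\lambda,k,h)$ if it is tested. Let $\tilde S$ be the host letters that are shown, and put $T_i=0$ when $i$ is not tested. Then $Y_1^n$ is equivalent to $(\Theta^n,\tilde S,F^n,T^n)$. For $U$ independent of $S^n$,
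\begin{equation}
I(U;Y_1^n)=H(F^n,T^n|\Theta^n,\tilde S)-H(F^n,T^n|U,\Theta^n,\tilde S),
\label{eq:I1}
\end{equation}
and the first term is at most $n(rb-1+\epsilon)$. The threshold rate is
\[
R_*:=rb-1+\epsilon(1-\delta-2\epsilon).
\]

\subsection{Achievability}

\begin{proposition}
\label{prop:ach}
If the cell system is satisfiable, then $C\ge R_*+\epsilon^2$.
\end{proposition}

\begin{proof}
Take a configuration on $[n]$ in which all letters are consistent. Let $U$ consist of independent uniform choices of all the $F_i$, $F_i[\lambda]$ and $\zeta_i$, and of offsets $U_{i,a}\in\mathcal S$. The encoder uses the colors of the configuration and the port values
\[
B_{i,a}=S_{\pi(i,a)}+U_{i,a}.
\]

The first term of \eqref{eq:I1} equals $n(rb-1+\epsilon)$. Suppose that letter $i$ is tested with a label that it carries. The tested port $a$ has $\pi(i,a)\ne i$, and $T_i$ is determined by $(U,\Theta^n,\tilde S)$ unless letter $\pi(i,a)$ is not shown. This has probability at most $\delta+\epsilon$. For any other label, the conditional entropy of $T_i$ is $H_{\mathrm b}(\beta)\le\delta+\epsilon$. So the second term of \eqref{eq:I1} is at most $n\epsilon(\delta+\epsilon)$, and $I(U;Y_1^n)\ge n(R_*+\epsilon^2)$.

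For $\lambda\in\Lambda_{c_i}$, the component $Y_{2,i}[\lambda]$ is $\sum_{j\in Q_\lambda(i)}S_j[\lambda]$ plus a uniform offset, and these offsets are independent. Hence $H(Y_2^n)=nrb+b\Psi_0$. All $d_\lambda+1$ letters of a cell see the same sum, so $H(Y_2^n|U)\le b\Psi_0$. Thus $I(U;Y_2^n)\ge nrb\ge n(R_*+\epsilon^2)$, and Lemma~\ref{lem:multi} completes the proof.
\end{proof}

\subsection{Converse}

\begin{proposition}
\label{prop:conv}
Suppose that the cell system is $\theta$-unsatisfiable, and take $L_0,\gamma$ from Lemma~\ref{lem:order}. Suppose that $L$ is a multiple of $3$, and that
\[
L\ge L_0,\qquad L>25K_0m^2/\gamma,\qquad b\ge7L^5\kappa,
\]
where $\kappa:=\lceil\log|\mathcal C|+2\log L\rceil+2NL+|\Lambda|$. Then $C\le R_*$.
\end{proposition}

\begin{proof}
Suppose that $C>R_*$. By Lemma~\ref{lem:multi}, there are $n\ge2$, $U$ and $W^n=f(U,S^n)$ with
\begin{equation}
I(U;Y_1^n)\ge nR_*,\qquad I(U;Y_2^n)\ge nR_*.
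\label{eq:assume}
\end{equation}
The colors $c_i$ and port values $B_{i,a}$ are now arbitrary functions of $(U,S^n)$. In particular, $\Psi_0$, which depends only on the colors, is a random variable.

We realize the first attack as follows. Draw the set of tested letters, the parameters $(\lambda,k,h)$ of the tests, and the noise bits. Independently draw a set $\Delta\subseteq[n]$ that contains each letter with probability $\delta$, and erase the untested letters of $\Delta$. Let $\omega$ denote $(U,S^n)$ together with all this randomness except $\Delta$. Let $\Omega$ denote $U$, the tested set and the test parameters. Then $\Omega$ is independent of $S^n$.

\smallskip
\emph{Step 1: The first attack makes port values predictable.}
By \eqref{eq:I1} and \eqref{eq:assume},
\begin{equation}
H(F^n,T^n|U,\Theta^n,\tilde S)\le n\epsilon(\delta+2\epsilon)\le n.
\label{eq:small}
\end{equation}
For any random pair $(B,\zeta)$ and an independent uniform $h$, we have
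\begin{equation}
H(\zeta+\langle h,B\rangle\,|\,h)\ge1-\max_v\PP(B=v).
\label{eq:hash}
\end{equation}
Indeed, since $H_{\mathrm b}(p)\ge4p(1-p)$, the left side is at least $1-\E[(-1)^{\zeta+\zeta'+\langle h,B+B'\rangle}]$, where $(B',\zeta')$ is an independent copy. Averaging over $h$ shows that this is at least $1-\PP(B=B')$.

Let $O_i:=(U,c^n,F^n,(Y_{1,j})_{j\ne i})$, and let $\hat B_{i,a}$ be the most likely value of $B_{i,a}$ given $O_i$. For fixed $\omega$, the indicator of $\hat B_{i,a}\ne B_{i,a}$ is a function $\chi_{i,a}(\Delta)$, which does not depend on whether $i\in\Delta$.

By the chain rule, the entropy in \eqref{eq:small} is at least $\sum_iH(T_i|O_i,\Theta_i)$. Here $\Theta_i$ is independent of $(O_i,W_i)$, and $O_i$ contains $c_i$. We use \eqref{eq:hash} for the labels that $i$ carries, and the lower bound $H_{\mathrm b}(\beta)\ge\delta$ for the others. This gives
\begin{equation}
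\E\sum_i\sum_{\lambda\in\Lambda_{c_i}}\alpha_\lambda\sum_{k=1}^{d_\lambda}\big(\chi_{i,g(c_i,\lambda,k)}(\Delta)-\delta\big)\le2\epsilon\alpha n.
\label{eq:pred}
\end{equation}
Let $x$ be uniform on $[L]^n$ and independent of $\omega$. Each block $\Delta_y(x)$ has the distribution of $\Delta$. Define
\[
D_{i,a}(x):=\{y\in[L]:\chi_{i,a}(\Delta_y(x))=1\},\qquad
e_{i,\lambda}:=\sum_{k=1}^{d_\lambda}|D_{i,g(c_i,\lambda,k)}(x)|.
\]
Thus $D_{i,a}(x)$ lists the blocks whose erasure makes the prediction of $B_{i,a}$ fail. Multiplying \eqref{eq:pred} by $L$, we get
\begin{equation}
\E\sum_i\sum_{\lambda\in\Lambda_{c_i}}\alpha_\lambda(e_{i,\lambda}-d_\lambda)\le\frac{mn}{2L}.
\label{eq:degree}
\end{equation}

\smallskip
\emph{Step 2: Several blocks can be erased at once.}
Let $x$ and $x'$ each be uniform on $[L]^n$ and independent of $\omega$. They may be equal, and the pair $(x,x')$ need not be independent of $\omega$. Let $J$ be any random set of pairs $(i,\lambda)$ with $\lambda\in\Lambda_{c_i}$. Put
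\[
Z:=\big(c^n,\,x,\,x',\,(D_{i,a}(x),D_{i,a}(x'))_{i,a},\,J\big).
\]
Then $H(Z)\le\kappa n$, a bound that does not depend on $b$. Write $H^*$ and $I^*$ for entropy and mutual information conditioned also on $(\Omega,Z)$.

We have $H^*(S^n)\ge nmb-\kappa n$. So for disjoint sets $P,P'$ of bit positions of $S^n$ that are determined by $Z$, the chain rule gives
\begin{equation}
\E|P|-\kappa n\le H^*(S_P|S_{P'})\le\E|P|.
\label{eq:deficit}
\end{equation}
Hence $I^*(S_A;S_{A'}|S_{A\cap A'})\le\kappa n$ for sets of letters $A,A'$ determined by $Z$. For any random variable $G$, it follows that
\begin{equation}
H^*(G|S_{A\cap A'})\le H^*(G|S_A)+H^*(G|S_{A'})+\kappa n.
\label{eq:inter}
\end{equation}

Fix $y$, and let $G$ be a collection of port values $B_{i,a}$, indexed by a set determined by $Z$, all with $y\notin D_{i,a}(x)$. These values equal their predictions when $\Delta=\Delta_y(x)$. The predictions are functions of $(U,c^n,Y_1^n)$, and the pair $(\omega,\Delta_y(x))$ has the distribution of $(\omega,\Delta)$. Thus \eqref{eq:small} gives $H^*(G|S_{[n]\setminus\Delta_y(x)})\le n$. The same holds for $x'$.

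Repeated use of \eqref{eq:inter} now gives the following. Fix $\mathcal T,\mathcal T'\subseteq[L]$. If all port values in $G$ have $D_{i,a}(x)\subseteq\mathcal T$ and $D_{i,a}(x')\subseteq\mathcal T'$, and at least one of $\mathcal T,\mathcal T'$ is a proper subset, then
\begin{equation}
H^*(G|S_A)\le4L\kappa n,\qquad A=\{j:x_j\in\mathcal T,\ x'_j\in\mathcal T'\}.
\label{eq:many}
\end{equation}

\smallskip
\emph{Step 3: The second attack gives an ordering bound.}
Let $\ell:[n]\to[L]$ be determined by $Z$. Let $G_t$ be the collection of all $B_{i,g(c_i,\lambda,k)}$ with $(i,\lambda)\in J$ and $\ell_i=t$. Write $S_{<t}$ and $S_{=t}$ for the host letters of level below $t$ and equal to $t$. We claim that
\begin{equation}
\text{if } H^*(G_t|S_{<t})\le4L^3\kappa n\ \text{ for all }t,\quad\text{then}\quad
\E\sum_{(i,\lambda)\in J}m_\lambda\le\E[\Psi_0]+\frac nL.
\label{eq:acyclic}
\end{equation}
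Counting the bits of $Y_2^n$ given the colors shows that $H(Y_2^n)\le\kappa n+nrb+b\,\E[\Psi_0]$. By \eqref{eq:assume},
\[
H^*(Y_2^n)\le H(Y_2^n|U)\le b\,\E[\Psi_0]+(\kappa+1)n.
\]
On the other hand, $(Y_2^n,G_t,Z)$ determines $S_i[\lambda]$ for all $(i,\lambda)\in J$ with $\ell_i=t$. Using \eqref{eq:deficit},
\begin{align*}
H^*(Y_2^n)&\ge\sum_{t=1}^LI^*(S_{=t};Y_2^n|S_{<t})\\
&\ge\sum_{t=1}^L\Big(I^*(S_{=t};Y_2^n,G_t|S_{<t})-H^*(G_t|S_{<t})\Big)\\
&\ge b\,\E\sum_{(i,\lambda)\in J}m_\lambda-L(\kappa+4L^3\kappa)n.
\end{align*}
The error terms total at most $7L^4\kappa n\le bn/L$, which proves \eqref{eq:acyclic}.

\smallskip
\emph{Step 4: Most active ports depend on exactly one block.}
Take $\ell=x'=x$. Let $D_{i,\lambda}^{\cup}$ be the union of the sets $D_{i,g(c_i,\lambda,k)}(x)$ over $k\in[d_\lambda]$. Let $J$ consist of the pairs with $D_{i,\lambda}^{\cup}\subseteq[x_i-1]$. By \eqref{eq:many} with $\mathcal T=\mathcal T'=[t-1]$, the hypothesis of \eqref{eq:acyclic} holds.

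Given $\omega$, the set $D_{i,\lambda}^{\cup}$ is independent of $x_i$, and its distribution is invariant under permutations of $[L]$. Given also that its size is $s$, the pair $(i,\lambda)$ lies in $J$ with probability $\frac{L-s}{L(s+1)}\ge\frac1{s+1}-\frac1L$. Since $s\le e_{i,\lambda}$, we obtain from \eqref{eq:acyclic} that
\[
\E\sum_i\sum_{\lambda\in\Lambda_{c_i}}\frac{m_\lambda}{e_{i,\lambda}+1}\le\E[\Psi_0]+\frac{(m+1)n}L.
\]
We substitute the identity
\[
\frac1{e+1}=\frac1{d+1}-\frac{e-d}{(d+1)^2}+\frac{(e-d)^2}{(d+1)^2(e+1)}.
\]
The linear terms are controlled by \eqref{eq:degree}, and $m\ge2$, so
\[
\E\sum_i\sum_{\lambda\in\Lambda_{c_i}}\alpha_\lambda\frac{(e_{i,\lambda}-d_\lambda)^2}{e_{i,\lambda}+1}\le\frac{2mn}L.
\]
Each active port belongs to a label of degree one. For such a label $\alpha_\lambda\ge1/2$, and $(e-1)^2/(e+1)\ge1/3$ for every integer $e\ge0$ other than $1$. Hence the expected number of active pairs $(i,a)$ with $|D_{i,a}(x)|\ne1$ is at most $12mn/L$.

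For each $\omega$ and each $(i,a)$, apply Lemma~\ref{lem:dict} to $\chi_{i,a}$, viewed as a function of the subsets of $[n]\setminus\{i\}$. We obtain pointers $\pi(i,a)\ne i$, depending only on $\omega$, such that
\begin{equation}
\E\Big[\#\big\{(i,a)\text{ active}:D_{i,a}(x)\ne\{x_{\pi(i,a)}\}\big\}\Big]\le\frac{12K_0mn}L.
\label{eq:pointers}
\end{equation}

\smallskip
\emph{Step 5: The pointers form a nearly consistent configuration.}
For each $\omega$, the colors and pointers form a configuration on $[n]$. It has at least $\theta n$ inconsistent letters. By Lemma~\ref{lem:order}, there is a level function $\ell:[n]\to[L_0]\subseteq[L]$, depending only on $\omega$, with
\begin{equation}
\Psi(\ell)\ge\Psi_0+\gamma n.
\label{eq:gain}
\end{equation}
Let $x$ be uniform and independent of $\omega$, and define $x'\in[L]^n$ by $x'_j\equiv x_j+\ell_j\pmod L$. Then $x'$ is also uniform and independent of $\omega$, and $(x,x')$ determines $\ell$.

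Let $J$ consist of the pairs $(i,\lambda)$, $\lambda\in\Lambda_{c_i}$, for which every port $a$ of $\lambda$ satisfies
\[
\ell_{\pi(i,a)}<\ell_i,\qquad D_{i,a}(x)=\{x_{\pi(i,a)}\},\qquad D_{i,a}(x')=\{x'_{\pi(i,a)}\}.
\]
Applying \eqref{eq:pointers} to both $x$ and $x'$ gives
\begin{equation}
\E\sum_{(i,\lambda)\in J}m_\lambda\ge\E[\Psi(\ell)]-\frac{24K_0m^2n}L.
\label{eq:Jlarge}
\end{equation}
Split $G_t$ into at most $L^2$ groups according to the values $D_{i,a}(x)=\{y\}$ and $D_{i,a}(x')=\{y'\}$. A nonempty group has $y'-y\in[t-1]$ modulo $L$. Therefore every letter $j$ with $x_j=y$ and $x'_j=y'$ has level below $t$. By \eqref{eq:many}, each group has conditional entropy at most $4L\kappa n$ given $S_{<t}$. So the hypothesis of \eqref{eq:acyclic} holds again.

Combining \eqref{eq:acyclic}, \eqref{eq:gain} and \eqref{eq:Jlarge}, we get
\[
\gamma\le\frac{24K_0m^2+1}L\le\frac{25K_0m^2}L,
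\]
which contradicts the choice of $L$.
\end{proof}

\begin{remark}
The pointers may depend on the host, and describing them may take on the order of $n\log n$ bits. The proof never conditions on them. It conditions only on $Z$, whose entropy is small compared with $nb$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute the cell system and $\theta$ of Proposition~\ref{prop:cells}. If the system has no color, the machine does not halt, and we output two constant channels and $R=0$. Otherwise, compute $L$ and $b$ as in Proposition~\ref{prop:conv} and form the instance of Section~\ref{sec:construction}. By Propositions~\ref{prop:ach} and~\ref{prop:conv}, its capacity is at least $R_*+L^{-4}$ if the machine halts, and at most $R_*$ otherwise.

Finally, treat $k=\mathsf GL^4$ consecutive letters as one letter. The new instance has the required form. By Lemma~\ref{lem:multi}, its capacity is $k$ times that of the old one. We output it with $R=kR_*$.
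\end{proof}

\section{Consequences}
\label{sec:cons}

\subsection{Finite-Letter Formulas and Finite Blocklengths}

\begin{corollary}
\label{cor:block}
Consider the instances of Gelfand--Pinsker type with two attacks.
\begin{enumerate}
\item For no constant $\mathsf G$ is there an algorithm that outputs $C$ to within $\mathsf G$ bits on every instance. With an oracle for the halting problem, $C$ can be computed to any precision.
\item There is no computable function $n_0$ of the instance and a rational $\varepsilon\in(0,1)$ such that there is always a code with blocklength at most $n_0$, rate at least $C-1$, and $P_e\le\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
An algorithm with error at most $\mathsf G$ would decide halting, by Theorem~\ref{thm:main} with an integer gap larger than $2\mathsf G$. In Lemma~\ref{lem:multi}, $U$ may be taken to be the map $\mathcal S^n\to\mathcal W^n$ itself. So $C_n$ is computable, and a halting oracle computes $\sup_nC_n$.

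For the second claim, take $\varepsilon=1/(|\mathcal Y|+2)\le1/(C+2)$. By Fano's inequality and Lemma~\ref{lem:multi}, every code with $P_e\le\varepsilon$ has rate at most $(C+1)/(1-\varepsilon)\le C+2$. An exhaustive search over the codes of blocklength at most $n_0$ would then find $C$ to within $2$ bits.
\end{proof}

Consider a formula that maximizes, over distributions on finitely many letters and auxiliary variables, the minimum of finitely many rational linear combinations of entropies. If the formula, including the number of letters and the auxiliary alphabet sizes, can be computed from the instance, then a grid search evaluates it. By Corollary~\ref{cor:block}, every such formula misses the capacity by an unbounded amount on some instances. Likewise, no computable upper bound on $C$ is within a constant of $C$ on all instances.

\subsection{Suboptimality of the Known Inner Bound}

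Corollary~\ref{cor:block} does not exclude formulas with unbounded auxiliary alphabets. The inner bound of~\cite{nec} is
\[
R_{\mathrm{NEC}}:=\sup\ \min\Big\{J_1,\ J_2,\ \tfrac12\big(J_1+J_2-I(U_1;U_2|U_0,S)\big)\Big\},
\]
where $J_j:=I(U_0,U_j;Y_j)-I(U_0,U_j;S)$. We take the supremum over all $P_{U_0,U_1,U_2,W|S}$ with finite auxiliary alphabets of any size. Constant $U_1$ and $U_2$ give \eqref{eq:maxmin}. The simplest case of our construction separates this bound from the capacity.

\begin{proposition}
\label{prop:nec}
Take the cell system with one color, one port and one label, which has degree one and is carried by the color. Let $L=18$ and $b=12$. The resulting instance satisfies
\[
R_{\mathrm{NEC}}\le R_*<R_*+18^{-4}\le C.
\]
\end{proposition}

\begin{proof}
Two letters that point to each other are consistent, so Proposition~\ref{prop:ach} gives the lower bound on $C$. Here $r=1$, $\mathcal S=\mathbb F_2^{24}$ and $Y_2=S+B$, where $B$ is the single port value.

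Put $\bar U=(U_0,U_1)$, and let $p$ be the least error probability in guessing $B$ from $\bar U$. By \eqref{eq:hash},
\[
I(\bar U;Y_1)=I(\bar U;\tilde S|\Theta)+I(\bar U;F,T|\Theta,\tilde S)\le(1-\delta)I(\bar U;S)+11+\epsilon-\epsilon p.
\]
In particular, $J_1\le12$. Suppose that $J_1\ge R_*$. Then $\delta I(\bar U;S)+\epsilon p\le\epsilon(\delta+2\epsilon)$, so $I(\bar U;S)\le1$ and $p\le1/9$. Fano's inequality gives $H(B|\bar U)\le4$. Therefore $H(Y_2|\bar U,S)\le4$, and
\[
I(\bar U;Y_2)\le24-H(S|\bar U,B)=I(S;\bar U,B)\le5.
\]
It follows that
\begin{align*}
J_2-I(U_1;U_2|U_0,S)&\le I(U_0;Y_2)+I(U_2;Y_2|U_0)-I(U_2;U_1,S|U_0)\\
&\le I(\bar U;Y_2)+H(Y_2|\bar U,S)\le9.
\end{align*}
The third term in $R_{\mathrm{NEC}}$ is then at most $10.5$, which is less than $R_*$.
\end{proof}

\subsection{Discussions}
\label{sec:disc}

The two attacks in our construction have disjoint output alphabets. Telling the decoder which attack was chosen therefore changes nothing. A shared key that is independent of the host does not change the capacity either, because the converse in Lemma~\ref{lem:multi} can include the key in $U$. The difficulty comes entirely from the encoder having to serve two channels at once.

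The choice $\mathsf D_1=0$ is not essential. Write $C(\mathsf D_1)$ for the capacity at level $\mathsf D_1\le1/2$, with the same distortion measure. In a code for this level, we may assume that the distortion constraint always holds. Restore the at most $n\mathsf D_1$ altered host letters, and couple the outputs of the two codes so that they agree at the other letters. The set of altered letters and the original outputs on it have entropy at most $n(H_{\mathrm b}(\mathsf D_1)+\mathsf D_1\log|\mathcal Y|)$. Fano's inequality and Lemma~\ref{lem:multi} give
\[
C(0)\le C(\mathsf D_1)\le C(0)+H_{\mathrm b}(\mathsf D_1)+\mathsf D_1\log|\mathcal Y|.
\]
So the gap in Theorem~\ref{thm:main} persists at a small positive rational level that can be computed from the instance.

The one-shot bound of~\cite{liuli} remains valid for our instances. Corollary~\ref{cor:block} shows that no evaluation of it on a computably bounded number of letters, with computably bounded auxiliary alphabets, can always give the capacity.

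\section{Future Directions}
\label{sec:future}

Our alphabets grow with the Turing machine. We do not know whether the capacity is uncomputable on fixed alphabets, or whether a single rational instance can have an uncomputable capacity. A second question concerns relative error. Time sharing between two Gelfand--Pinsker codes approximates the capacity of our instances to within a factor of $2$, and Theorem~\ref{thm:main} does not exclude a better constant factor. Finally, it would be useful to identify nonconvex classes of practical attacks for which the capacity is computable.

\section{Conclusion}

In this paper, we proved that the capacity of finite-alphabet information hiding against two memoryless attack channels cannot be approximated by any algorithm to within a fixed number of bits, when the alphabet sizes are part of the input. The same holds for the two-receiver compound Gelfand--Pinsker channel. One attack limits the number of host letters on which the encoder's choices can depend, and the other rewards shared interference. Together they force a nearly optimal code to contain an approximate solution of a subgroup test.

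\end{document}
```

Typographical correction: in the parameter display of Section IV-B, the last definition should read `\alpha:=\sum_\lambda d_\lambda\alpha_\lambda\le\frac m4`.
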